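# A Short Proof of the Particle Complexity of SMC with Approximate Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) steers a language model by extending many partial solutions and resampling them according to a reward model. Zhu and Lu proved that polynomially many particles suffice when the reward model has Bellman error $O(1/T)$ over a horizon of $T$ steps. Their proof expands the Feynman–Kac semigroup and estimates a second-order remainder.

We prove their theorem using one Cauchy–Schwarz inequality per round of resampling. The proof takes less than a page and uses no result from the theory of particle systems. It covers every resampling rule allowed in the original, and it lowers the sufficient number of particles from $L^6T(1+\varepsilon)^{6(T-1)}/(2\delta)$ to $L^2T(1+\varepsilon)^{2(T-1)}/\delta$. Here $L$ bounds the one-step reward ratios, $\varepsilon$ is the Bellman error, and $\delta$ is the total variation accuracy.

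## 1 Introduction

Extra computation at inference time can be used to sample from a language model tilted by a reward. SMC does this by maintaining $N$ partial solutions and repeatedly favoring those that a reward model scores well [2]. The reward model is learned, so its scores only approximate the expected final reward.

Zhu and Lu [1] quantified the cost of this approximation. Their main result, Theorem 5.1 with Corollary 5.2, says that Bellman error $O(1/T)$ allows SMC to reach accuracy $\delta$ in time $O(L^6T^2/\delta)$. The delicate feature is the error rate $1/N$. A particle average fluctuates at scale $N^{-1/2}$, so a proof must exploit cancellation. Existing proofs obtain it from an expansion with a remainder, or from a second particle system with a frozen trajectory. This suggests a question:

<p align="center"><em>Can the 1/N rate be read directly from a single round of the sampler?</em></p>

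It can, provided that we bound the probability of each event only from below. Passing to the complementary event supplies the upper bound.

### 1.1 Contribution

We follow one ratio of particle sums from the first round to the last. It starts at the target probability of an event and ends, in expectation, at the probability that SMC outputs that event. Each round loses at most a factor $1+O(1/N)$ in expectation. Table 1 summarizes the outcome.

- **An elementary proof at full strength.** Theorem 4.1 contains [1, Theorem 5.1], including its constant and its freedom in choosing the resampling kernel. Appendix A gives the entire proof.
- **The same proof for the variants.** Changing one constant gives the particle bounds of [1] for arbitrary proposals, for the optimal proposal, and for global Bellman error (Appendix B).

The method builds on minorization arguments for particle samplers, most closely that of Lindsten, Douc and Moulines [7]. Section 4.3 explains what is borrowed and what is removed. The lower bounds, Metropolis–Hastings results and kernel-specific refinements in [1] are separate results and are not treated here.

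**Table 1.** Guarantees for the naive proposal when $\varepsilon=O(1/T)$.

| Analysis | Particles | Time | Tools |
|---|---|---|---|
| Zhu and Lu [1] | $O(L^6T/\delta)$ | $O(L^6T^2/\delta)$ | Linearization, remainder bound, Dobrushin coefficients |
| Theorem 4.1, Corollary 4.2 | $O(L^2T/\delta)$ | $O(L^2T^2/\delta)$ | Cauchy–Schwarz, induction |

## 2 Preliminaries

### 2.1 Measures and kernels

All sets and functions are measurable. For a probability measure $\mu$ and a Markov kernel $M$, write $\mu(f)=\int f\,d\mu$, $Mf(x)=\int f(y)M(x,dy)$, and $(\mu M)(f)=\mu(Mf)$. Taking complements shows that total variation distance has the one-sided form

$$
\|\mu-\nu\|_{\rm TV}=\sup_A\,\bigl(\mu(A)-\nu(A)\bigr).
$$

### 2.2 SMC samplers

Let $E_0=\{\varnothing\},E_1,\dots,E_T$ be state spaces. Let $M$ be a Markov kernel from each $E_{t-1}$ to $E_t$, and let $G$ be a positive weight function on $E_1,\dots,E_T$. In round $t$, a sampler draws particles $X_t^1,\dots,X_t^N\in E_t$ and weights them:

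$$
\mu_0=\delta_\varnothing,\qquad
\mu_t=\frac{\sum_i G(X_t^i)\,\delta_{X_t^i}}{\sum_i G(X_t^i)}.
$$

Let $\mathcal F_t$ be the history through round $t$. We call the procedure an *SMC sampler* if, for $1\le t\le T$:

> **(S)** Given $\mathcal F_{t-1}$, the particles $X_t^1,\dots,X_t^N$ are independent, and the average of their conditional laws is $\mu_{t-1}M$.

The output is drawn from $\mu_T$, so its law is $\hat\pi=\mathbb E\mu_T$. The standard example is multinomial resampling, in which each particle independently picks a parent from $\mu_{t-1}$ and moves by $M$.

## 3 Problem Setting

We use the model of [1], with the prompt fixed and omitted from the notation. The space $E_t$ consists of reasoning prefixes of length $t$, and $x^-$ is the prefix $x$ without its last step. The kernel $P$ appends one step drawn from the reference model $\pi_{\rm ref}$. For a positive terminal reward $\phi$, the target distribution on $E_T$ is

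$$
\tilde\pi(A)=\frac{\mathbb E_{\pi_{\rm ref}}[\phi\,\mathbf 1_A]}{\mathbb E_{\pi_{\rm ref}}[\phi]}.
$$

**Reward model and sampler.** A reward model is a positive function $\hat V$ on prefixes that equals $\phi$ on $E_T$. SMC with the *naive proposal* uses

$$
M=P,\qquad G(x)=\frac{\hat V(x)}{\hat V(x^-)}.
$$

**Assumption 3.1 (Bounded ratios).** For some $L\ge1$, we have $L^{-1}\le \hat V(x)/\hat V(x^-)\le L$ on $E_1,\dots,E_T$.

**Assumption 3.2 (Bellman error).** For some $\varepsilon\ge0$, we have $(1+\varepsilon)^{-1}\le P\hat V/\hat V\le 1+\varepsilon$ on $E_1,\dots,E_{T-1}$.

*Remark 3.3.* These are Assumptions 3.1 and 3.2 of [1], with the second imposed only where a next step exists. No Bellman condition is assumed at the empty prefix. Assumption 3.1 makes $\hat V$ bounded, so all expectations below are finite.

## 4 Complexity of SMC with an Approximate Reward Model

This section states the guarantee, checks that it covers the samplers of [1], and compares the proof with earlier ones.

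### 4.1 Particle and time complexity

**Theorem 4.1 (Particle complexity).** *Let $T,N\ge1$, suppose Assumptions 3.1 and 3.2 hold, and put $q=L^2(1+\varepsilon)^{2(T-1)}$. Every SMC sampler with the naive proposal satisfies*

$$
\hat\pi(A)\ge\Bigl(1+\frac{q-1}{N}\Bigr)^{-T}\tilde\pi(A)\quad\text{for all }A\subseteq E_T,
\qquad
\|\hat\pi-\tilde\pi\|_{\rm TV}\le\frac{T(q-1)}{N}.
\tag{1}
$$

*In particular, for $\delta\in(0,1)$, we have $\|\hat\pi-\tilde\pi\|_{\rm TV}\le\delta$ whenever*

$$
N\ge\frac{L^6\,T\,(1+\varepsilon)^{6(T-1)}}{2\delta}.
\tag{2}
$$

The last assertion is [1, Theorem 5.1].

*Idea of the proof.* Imagine stopping SMC after round $t$, correcting its weights with the true value function, and completing the selected prefix exactly from the target. Let $R_t$ be the conditional probability that the result lies in $A$. Stopping at $t=0$ gives the target, and stopping at $t=T$ gives SMC. The quantity $R_t$ is a ratio of two sums, and the ratio of their conditional means is exactly $R_{t-1}$. Cauchy–Schwarz compares the mean of a ratio with the ratio of the means. The full proof is in Appendix A.

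Each round of multinomial SMC costs $O(N)$ operations, counting a model sample or a reward evaluation as one operation. This gives the following strengthening of [1, Corollary 5.2].

**Corollary 4.2 (Time complexity).** *Under Assumptions 3.1 and 3.2 with $\varepsilon=O(1/T)$, SMC with the naive proposal reaches total variation accuracy $\delta\in(0,1)$ in time $O(L^2T^2/\delta)$.*

### 4.2 Resampling kernels

The theorem in [1] allows any *McKean kernel*. If $\eta$ is the unweighted empirical measure of round $t-1$, the new particles are drawn independently from $K_{t,\eta}(X_{t-1}^i,\cdot)$, subject to $\eta K_{t,\eta}=\mu_{t-1}M$. The left side is the average of their conditional laws, so (S) holds. Condition (S) also includes stratified resampling.

The sampler in [1] ends by resampling once more and returning a uniformly chosen particle. That particle has conditional law $\mu_T$. Thus $\hat\pi$ and $\tilde\pi$ are the measures called $\bar\eta^N_{T+1}$ and $\eta_{T+1}$ there.

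### 4.3 Relation to earlier proofs

- **Semigroup expansion.** Zhu and Lu [1, Lemmas E.1–E.5 and Theorem E.6] follow Del Moral and Rio [3]. They linearize the normalized semigroup, bound the oscillation of its derivative, and control the remainder through conditional variances. A condensed version for conditionally i.i.d. particles appears in [4, Lemma 30]. Our $R_t$ is the classical interpolation [10] that they telescope, and Step 1 of our proof is the estimate in their Lemma E.2. Lemma A.1 replaces the derivative, the remainder and the stability analysis.

- **Conditional SMC.** Huggins and Roy [5], building on Andrieu, Lee and Vihola [6], bound total variation by minorizing the output law. They obtain errors of order $T/N$ for multinomial and adaptive resampling, so neither this rate nor the use of minorization is new here. Their route constructs a particle system with a frozen trajectory, proves a change-of-measure formula, and estimates the normalizing constant under the new law. We need none of these three steps.

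- **Backward recursion on ratios.** The closest argument is that of Lindsten, Douc and Moulines [7, Theorem 1] for the particle Gibbs kernel. They work backward through ratios of sums of conditionally i.i.d. particles, bounding some denominator terms by constants and applying Jensen's inequality. Those constants remain in the denominator, and the resulting bound involves all intermediate horizons. Here each loss is factored out as a scalar, so the same ratio recurs at every round and no accumulated terms have to be tracked. The particles also need not be identically distributed.

- **The one-step estimate.** Lemma A.1 is a variant of known leave-one-out bounds; see [6, Section 4]. Its factor $(1+(q-1)/N)^{-1}$ appears in a bound on reciprocals of empirical means in the appendix of Chan, Del Moral and Jasra [8].

- **Weaker hypotheses.** Golowich et al. [9, Theorem 3.2] allow average-case reward error and obtain a bound of order $T/\sqrt N$. That bound does not imply (2).

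## Appendix A. Proofs in Section 4

Write $\rho=(1+(q-1)/N)^{-1}$.

**Lemma A.1 (Mean of a ratio).** *Let $X^1,\dots,X^N$ be independent. Let $f\ge0$ be bounded, and let $a\le g\le qa$ for some $a>0$. Then $U=\sum_i f(X^i)$ and $W=\sum_i g(X^i)$ satisfy*

$$
\mathbb E\Bigl[\frac UW\Bigr]\ \ge\ \frac{\mathbb EU}{\mathbb EW+(q-1)a}\ \ge\ \rho\,\frac{\mathbb EU}{\mathbb EW}.
$$

*Proof.* By independence,

$$
\operatorname{Cov}(U,W)=\sum_i\mathbb E\bigl[f(X^i)\bigl(g(X^i)-\mathbb Eg(X^i)\bigr)\bigr]\le(q-1)a\,\mathbb EU.
$$

Cauchy–Schwarz, applied to $\sqrt{U/W}$ and $\sqrt{UW}$, now gives

$$
(\mathbb EU)^2\le\mathbb E[U/W]\;\mathbb E[UW]\le\mathbb E[U/W]\;\mathbb EU\,\bigl(\mathbb EW+(q-1)a\bigr).
$$

Cancel $\mathbb EU$ (the claim is trivial if it is zero), and use $a\le\mathbb EW/N$. ∎

**Proof of Theorem 4.1.** For $A\subseteq E_T$ and $x\in E_t$, define

$$
h_A(x)=\frac{P^{T-t}(\phi\mathbf 1_A)(x)}{\hat V(x)},\qquad h=h_{E_T}.
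$$

The numerator is the expected reward collected on $A$ when $\pi_{\rm ref}$ completes $x$. Multiplying by $G(x)$ replaces the denominator by $\hat V(x^-)$. Hence

$$
h_A=\mathbf 1_A\ \text{ on }E_T,\qquad M(Gh_A)=h_A\ \text{ on }E_0,\dots,E_{T-1}.
\tag{3}
$$

**Step 1 (Range of the weights).** We have $h=1$ on $E_T$ and $h=M(Gh)$. By Assumption 3.2, $MG=P\hat V/\hat V$ lies within a factor $1+\varepsilon$ of $1$ on $E_1,\dots,E_{T-1}$. Backward induction gives

$$
(1+\varepsilon)^{-(T-t)}\le h\le(1+\varepsilon)^{T-t}\quad\text{on }E_t,\qquad 1\le t\le T.
\tag{4}
$$

Together with Assumption 3.1, this gives $q^{-1/2}\le Gh\le q^{1/2}$ on $E_1,\dots,E_T$.

**Step 2 (One round).** Put $R_t=\mu_t(h_A)/\mu_t(h)$, so that $R_0=\tilde\pi(A)$ and $R_T=\mu_T(A)$. For $t\ge1$, the normalization of $\mu_t$ cancels, leaving $R_t=U/W$ with

$$
U=\sum_i(Gh_A)(X_t^i),\qquad W=\sum_i(Gh)(X_t^i).
$$

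By (S) and (3),

$$
\mathbb E[U\mid\mathcal F_{t-1}]=N\mu_{t-1}(h_A),\qquad
\mathbb E[W\mid\mathcal F_{t-1}]=N\mu_{t-1}(h).
$$

Apply Lemma A.1 conditionally on $\mathcal F_{t-1}$, with $f=Gh_A$, $g=Gh$ and $a=q^{-1/2}$. Its hypotheses hold by Step 1 and $0\le f\le g$. We obtain

$$
\mathbb E[R_t\mid\mathcal F_{t-1}]\ge\rho R_{t-1}.
$$

**Step 3 (All rounds).** Taking expectations and iterating gives $\hat\pi(A)=\mathbb ER_T\ge\rho^T\tilde\pi(A)$. Therefore, for every $A$,

$$
\tilde\pi(A)-\hat\pi(A)\le1-\rho^T\le T(1-\rho)\le\frac{T(q-1)}N.
$$

This proves (1). Finally, (2) reads $N\ge Tq^3/(2\delta)$, which suffices because $q-1\le q^2/4\le q^3/2$. ∎

**Proof of Corollary 4.2.** If $\varepsilon\le c/T$, then $q\le e^{2c}L^2$. By (1), it suffices to take $N=\lceil e^{2c}L^2T/\delta\rceil$. The $T$ rounds cost $O(NT)$ in total. ∎

## Appendix B. Other Proposals and Global Bellman Error

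This appendix is not needed for Theorem 4.1. Let $M$ be any proposal kernel equivalent to $P$, with weights

$$
G(x)=\frac{dP(x^-,\cdot)}{dM(x^-,\cdot)}(x)\,\frac{\hat V(x)}{\hat V(x^-)}.
$$

The *optimal proposal* is $M(y,dx)=P(y,dx)\hat V(x)/P\hat V(y)$, for which $G(x)=P\hat V(x^-)/\hat V(x^-)$. The *global Bellman condition* [1, Assumption H.1] states that $(1+\varepsilon_g)^{-1}\le h\le1+\varepsilon_g$ on $E_1,\dots,E_T$.

**Proposition B.1 (Variants).** *Under Assumption 3.1, the bounds (1) hold in each case below. In each case, $T(q-1)/\delta$ is at most the particle threshold stated in [1].*

| Proposal | Bellman condition | $q$ | Result in [1] |
|---|---|---|---|
| $L_{\rm p}^{-1}\le G\le L_{\rm p}$ | Assumption 3.2 | $L_{\rm p}^2(1+\varepsilon)^{2(T-1)}$ | Proposition E.7 |
| $L_{\rm p}^{-1}\le G\le L_{\rm p}$ | Global | $L_{\rm p}^2(1+\varepsilon_g)^2$ | Propositions H.2, H.3 |
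| Optimal | Assumption 3.2 | $(1+\varepsilon)^{2(T-1)}$ | Theorem D.1 |
| Optimal | Global | $(1+\varepsilon_g)^6$ | Proposition H.3 |

*Proof.* The function $h_A$ does not depend on the proposal, and $M(Gf)=P(\hat Vf)/\hat V$ for every bounded $f$. So (3) still holds, as does (4) under Assumption 3.2. Steps 2 and 3 then require only that $\sup Gh\le q\inf Gh$ on each $E_t$ with $t\ge1$.

The first two rows follow by multiplying the bounds on $G$ and $h$.

For the optimal proposal, $G$ is constant on $E_1$, so the bound on $h$ suffices there. Let $t\ge2$. Under Assumption 3.2, $G$ lies within a factor $1+\varepsilon$ of $1$, so $Gh$ lies within a factor $(1+\varepsilon)^{T-t+1}\le(1+\varepsilon)^{T-1}$ of $1$. Under the global condition, both $\hat V$ and $P\hat V$ lie within a factor $1+\varepsilon_g$ of $P^{T-t+1}\phi$ on $E_{t-1}$. Hence $Gh$ lies within a factor $(1+\varepsilon_g)^3$ of $1$.

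The thresholds in [1] are $Tq^3/(2\delta)$ in the first two rows and $Tq(q^2-1)/(2\delta)$ in the fourth. Each is at least $T(q-1)/\delta$. In the third row, put $r=(1+\varepsilon)^2$. The threshold is $T^2(r^2-1)r^{3T}/(2\delta)$, and

$$
q-1=r^{T-1}-1\le T(r-1)r^T\le \tfrac12T(r^2-1)r^{3T}.\qquad∎
$$

*Remark B.2 (Dependence on $L$).* For the naive proposal, keeping the first inequality of Lemma A.1 improves every round after the first. For $t\ge2$, (4) gives $\mathbb E[W\mid\mathcal F_{t-1}]\ge N(1+\varepsilon)^{-(T-1)}$, while $(q-1)a\le L(1+\varepsilon)^{T-1}$. In those rounds, $\rho$ can therefore be replaced by $(1+q/(LN))^{-1}$. Step 3 then gives

$$
\|\hat\pi-\tilde\pi\|_{\rm TV}\le\frac{L\,(L+T-1)\,(1+\varepsilon)^{2(T-1)}}{N}.
$$
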